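# Positive principal minors and solutions of every inertia on Euclidean Jordan algebras with even Peirce multiplicities

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a **P**-matrix $M$, the central path equation $Mx+q=\mu x^{-1}$ has exactly one solution in each open orthant. On a Euclidean Jordan algebra, positive principal minors no longer give uniqueness. We show that they still determine the signed number of solutions of each inertia, provided that the off-diagonal Peirce spaces have even dimension. On such an algebra, if $L$ has positive principal minors, then $x\mapsto Lx-\mu x^{-1}$ is proper on every inertia class, and its degree is the Euler characteristic of that class. Required of all principal subtransformations, this property characterizes positivity of the principal minors. For example, on $n\times n$ complex Hermitian matrices there is always a solution with exactly $k$ positive eigenvalues, and for generic $q$ there are at least $\binom nk$. The theorem does not cover real symmetric matrices of order at least two or Lorentz algebras of odd dimension. For these we obtain the degree formula only under the **P**-property.

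## 1. Introduction

Consider a real $n\times n$ matrix $M$, and write $x^{-1}$ for the componentwise inverse of a vector. The following conditions are equivalent.

1. $M$ is a **P**-matrix, that is, its principal minors are positive.
2. For each $q$, exactly one $x\ge 0$ satisfies $Mx+q\ge0$ and $\langle x,Mx+q\rangle=0$.
3. For each principal submatrix $M'$ and each $\mu>0$, the map $x\mapsto M'x-\mu x^{-1}$ takes every open orthant homeomorphically onto the whole space.

That (1) and (2) are equivalent is the theorem of Samelson, Thrall and Wesler [13]. On the positive orthant, (3) describes the central path of interior-point methods [10], and sign changes give the other orthants.

Gowda, Sznajder and Tao [6] defined the principal minors of a linear transformation $L$ on a Euclidean Jordan algebra. They proved that these minors are positive when the complementarity problem has a unique solution depending in a Lipschitz way on $q$. They also showed by example that positive minors imply neither uniqueness nor their nonsign-reversal condition, the **P**-property. The positive principal minor property and its relation to Lipschitz continuity were studied further in [2,8,14]. It is natural to ask which statement about solutions is *equivalent* to it.

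We answer this question for the algebras whose off-diagonal Peirce spaces have even dimension, which we call *even*. They are the direct sums of copies of $R$, complex and quaternion Hermitian matrix algebras, the $3\times3$ octonion algebra, and Lorentz algebras of even dimension.

The answer is an analog of (3). The orthants become the *inertia classes*, which are the connected components of the set of invertible elements. Uniqueness on such a class is too much to ask: for $L=I$ and $q=0$, the Hermitian solutions with $k$ positive eigenvalues form a Grassmannian. Our main result, Theorem 4, says that on an even algebra

> $L$ has positive principal minors if and only if, for every principal subtransformation $L'$ and every inertia class $\Omega$ of the subalgebra on which it acts, the map $x\mapsto L'x-\mu x^{-1}$ is proper on $\Omega$ and has degree $\chi(\Omega)$.

Degree theory is a standard tool in complementarity [7]. Recently Ma and Sun [11] computed local indices under the Aubin property, and Ouyang and Milzarek [12] expressed the local degree of a metrically regular subdifferential by an Euler characteristic. Here we have neither metric regularity nor symmetry of $L$, and individual solutions can have index of either sign. The usual homotopy $L+tI$ is also unavailable, because $L$ may have negative eigenvalues.

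The *sum* of the degrees over all inertia classes is easily expressed through the signs of the minors. The individual degrees are not functions of these signs. For instance, the $2\times2$ matrices with unit diagonal and both off-diagonal entries equal to $2$, or both equal to $-2$, have the same minors, but their degrees on the positive quadrant are $1$ and $0$. To separate the classes, we introduce a cohomology class $\delta$ that records sign reversal along a primitive idempotent. An inclusion–exclusion identity shows that the transfer of $\delta^2$ vanishes. This forces any error in the degree formula to occur at signature zero, where the sum formula excludes it. The inclusion–exclusion step was suggested by the inversion formulas around Langlands' combinatorial lemma; see [1].

Section 2 collects algebraic and topological tools. Section 3 reduces the problem to a homogeneous one and gives the sum formula. The main theorem is proved in Section 4, and Section 5 treats special cases.

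## 2. Euclidean Jordan algebras and transfer maps

### 2.1. Euclidean Jordan algebras

Our reference is [4]. Let $V$ be a Euclidean Jordan algebra of rank $r$ with unit $e$. For an idempotent $c$, possibly zero, put $V_c=\{x:c\circ x=x\}$, and let $P_c$ be the orthogonal projection onto $V_c$. For idempotents, $c\le a$ means $c\in V_a$.

Given a linear $L:V\to V$, its *principal subtransformations* are
$$L_c:=P_cL|_{V_c},$$
and their determinants are its *principal minors*. We set $\det L_0=1$. Following [6], $L$ has the *positive **PM**-property* if all these minors are positive. The projections $P_c$ are the same for every associative inner product, so we use $\langle x,y\rangle=\operatorname{tr}(x\circ y)$.

The algebra is *even* if the Peirce spaces $V_{\alpha\beta}$, $\alpha\ne\beta$, of a Jordan frame have even dimension, zero included. Every $V_c$ is then even.

The *rank vector* $\operatorname{rk}c=(r_j(c))_j$ lists the ranks of $c$ in the simple summands of $V$. For $0\le\nu\le\operatorname{rk}a$, put
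$$\chi(a,\nu)=\prod_j\binom{r_j(a)}{\nu_j}.$$
Let $\Omega(a,\nu)$ be the set of invertible elements of $V_a$ with $\nu_j$ positive eigenvalues in the $j$th summand.

The *support* of $x$ is the sum of its spectral idempotents for nonzero eigenvalues. We write $x=x^+-x^-$ as usual, and set
$$\mathcal C=\{(x,y): x\in V_g,\ y\in V_{e-g}\text{ for some idempotent }g\}.$$
If $(x,y)\in\mathcal C$, then $x\circ y=0$, and $g$ can be taken to be the support of $x$.

We need three facts.

- **(J1)** For an idempotent $b$, the map $x\mapsto b\circ x$ is self-adjoint and positive semidefinite, with kernel $V_{e-b}$.
- **(J2)** For $u\in V_c$ and $v\in V$, we have $P_c(u\circ v)=u\circ P_cv$ and $P_{e-c}(u\circ v)=0$.
- **(J3)** Let $b$ be primitive. If $\langle b,c\rangle=0$, then $b\le e-c$. Otherwise $P_cb=\langle b,c\rangle b'$ for a primitive idempotent $b'\le c$ in the same simple summand.

The first two follow from the Peirce multiplication rules. For the third, $P_cb\ge0$ has trace $\langle b,c\rangle$, and its quadratic representation $P_cP_bP_c$ has rank at most one.

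### 2.2. Manifolds of decompositions

Fix an idempotent $a$. Let $\Phi$ be the manifold of ordered decompositions $a=f_1+\dots+f_k$ into orthogonal idempotents with prescribed rank vectors. Consider the vector bundle
$$E(\Phi)=\{(f,z):f\in\Phi,\ z\in V_{f_1}\oplus\dots\oplus V_{f_k}\}.$$
If $z\in V_a$ has distinct eigenvalues, the points of $E(\Phi)$ above $z$ are the ways of distributing the Jordan frame of $z$ among the $f_i$, with the prescribed ranks.

**Lemma 1.** *Let $V$ be even.*

(a) *$\Phi$ is compact, connected and simply connected. Its Euler characteristic is the number of these distributions.*

(b) *An orientation of $V_a$ determines an orientation of $E(\Phi)$ for which $(f,z)\mapsto z$ is an orientation-preserving finite covering over the elements with distinct eigenvalues.*

**Proof.** The identity component of the compact group $\operatorname{Aut}(V_a)$ acts transitively on $\Phi$. Inner derivations identify the tangent space at $f$ with the sum of the mixed Peirce spaces of the pairs $(f_i,f_l)$, $i<l$. Under this identification, a vector $w$ moves $f_i$ with velocity $w$ and $f_l$ with velocity $-w$. The tangent spaces of $E(\Phi)$ are thereby identified with $V_a$, which orients $E(\Phi)$.

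Write $z=\sum\lambda_\alpha e_\alpha$ in a frame refining $f$. A vector $w\in V_{\alpha\beta}$, with $e_\alpha\le f_i$ and $e_\beta\le f_l$, moves $z$ with velocity $(\lambda_\alpha-\lambda_\beta)w$. So the Jacobian of $(f,z)\mapsto z$ is a product of factors $(\lambda_\alpha-\lambda_\beta)^{\dim V_{\alpha\beta}}$. The exponents are even, and (b) follows.

For $z$ with distinct eigenvalues, the critical points of $f\mapsto\sum_i i\langle z,f_i\rangle$ are the distributions above. At each one, the Hessian is a nonzero scalar on each tangent space $V_{\alpha\beta}$; compare [3]. All Morse indices are therefore even, which gives (a). □

We call this *orientation by $z$*. It is compatible with further splitting of any $f_i$, as one sees at generic points. By (a), the idempotents $a$ with a given rank vector form a simply connected manifold, so the spaces $V_a$ can be oriented continuously. We fix such orientations.

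### 2.3. Cycles and transfer maps

In Section 4, spaces are locally compact and semialgebraic, and coefficients are rational. We write $H_*$ for Borel–Moore homology, which is ordinary homology on compact spaces. We use the following standard facts; see [5] and [9, Chapters III and IX].

**(T1)** If $\dim X\le m$, a class in $H_m(X)$ is determined by its multiplicities at generic points of dimension $m$. If these vanish outside a closed semialgebraic subset, the class comes from a unique class on that subset. The multiplicities of a proper image are signed counts of preimages.

**(T2)** Let $N\to A$ be an oriented vector bundle, and let $E\to A$ be a bundle of oriented manifolds with the same fiber dimension. Let $F:E\to N$ be proper and fiber-preserving. For a map $q:Z\to N$, consider the solution space
$$S=\{(\zeta,\theta)\in Z\times_AE:F(\theta)=q(\zeta)\}$$
and its projection $\rho:S\to Z$. Pull back the Thom class of $N$ by $F-q$. Capping with this class, or multiplying by it and integrating over the fiber, gives maps
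$$\rho^!:H_k(Z)\to H_k(S),\qquad \rho_!:H^k(S)\to H^k(Z).$$

The map $\rho^!$ commutes with proper images in $Z$ and, up to sign, with cap products by classes with supports coming from $Z$. If $q$ is a submersion of oriented manifolds, then $\rho^![Z]=[S]$.

The *transfer* $\rho_!$ commutes with pullback in $Z$. It is also defined with compact supports, and then commutes with extension by zero from open subsets of $Z$. For $h$ of even degree,
$$\rho_!(h\,\rho^*u)=(\rho_!h)\,u,\qquad \rho_*(h\cap\rho^!\xi)=(\rho_!h)\cap\xi. \tag{1}$$

### 2.4. The sign-reversal class

Let $T$ be an oriented Euclidean vector bundle of odd rank $n$ over $X$, with a nowhere zero section $q$. Orient $T/q$ by putting $q$ first, and let $\beta$ be its Euler class.

Let $s$ be another section, and suppose that
$$\mathcal D=\{s\in(-\infty,0)\,q\}$$
is closed in $X$. On the open set $\{\langle s,q\rangle<0\}$, it is the zero set of the section $s\bmod q$ of $T/q$. Pulling back the Thom class and extending by zero gives a class
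$$\delta(s,q)\in H^{n-1}(X)$$
supported in $\mathcal D$. It is compatible with pullback and has the following properties.

**(D1)** $\delta(s,q)^2=\beta\,\delta(s,q)$. Indeed, a Thom class restricts to the Euler class near its support.

**(D2)** If $s$ is nowhere zero, then $2\delta(s,q)=\mathrm e(T/q)-\mathrm e(T/s)$, where $\mathrm e$ denotes the Euler class.

To see this, represent the two Euler classes by the sections $s\bmod q$ and $q\bmod s$. They have the same zeros. Since $n-1$ is even, their contributions agree where $s$ is a positive multiple of $q$, and are opposite where it is a negative multiple.

**(D3)** Suppose that $T=T'\oplus T''$, with both summands oriented and $T'$ of odd rank. Let $s=(s',0)$ and $q=(q',q'')$, with $q'$ nowhere zero. Then, as classes supported in $\mathcal D$,
$$\delta(s,q)=\pm\,\delta(s',q')\,u(q''),$$
whenever $\delta(s',q')$ is defined. Here $u(q'')$ is the Thom class of $T''$ pulled back by $q''$.

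Indeed, in $T/q\cong(T'/q')\oplus T''$ the section $s\bmod q$ is $(s'\bmod q',-tq'')$, where $t=\langle s',q'\rangle/\|q'\|^2$ is negative near $\mathcal D$.

## 3. Some preliminary results

Fix $\mu>0$. For invertible $x\in V_a$, put
$$\Psi_a(x)=L_ax-\mu x^{-1},$$
with the inverse taken in $V_a$. We replace $\Psi_a$ by a homogeneous map. Let
$$E(a,\nu)=\{(p,z):p\le a,\ \operatorname{rk}p=\nu,\ z\in V_p\oplus V_{a-p}\},$$
and define
$$x(p,z)=(P_pz)^+-(P_{a-p}z)^-,\qquad y(p,z)=z-x(p,z),$$
$$F_a(p,z)=L_a\,x(p,z)+y(p,z).$$
The pair $(x(p,z),y(p,z))$ belongs to $\mathcal C$. For $p=a=e$, the map $F_a$ is the normal map of [6].

**Proposition 2.** *Let $V$ be any Euclidean Jordan algebra.*

(a) *$\Omega(a,\nu)$ is homeomorphic to $E(a,\nu)$. The map $\Psi_a$ is proper on the former if and only if $F_a$ is proper on the latter.*

(b) *These maps are proper for all $a$ and $\nu$ if and only if all principal minors of $L$ are nonzero.*

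(c) *If $V$ is even, then $\Omega(a,\nu)$ has Euler characteristic $\chi(a,\nu)$, and the two maps have the same degree when they are proper.*

**Proof.** The map
$$(p,z)\mapsto x_\mu=\tfrac12\Big(z+(2p-a)\circ\sqrt{z^2+4\mu a}\Big)$$
is a diffeomorphism of $E(a,\nu)$ onto $\Omega(a,\nu)$. Its inverse sends $x$ to the pair consisting of the support of $x^+$ and $z=x-\mu x^{-1}$. We have $\Psi_a(x_\mu)=L_ax_\mu+z-x_\mu$, and the eigenvalues of $x_\mu-x(p,z)$ have modulus at most $\sqrt\mu$. So $\Psi_a(x_\mu)-F_a(p,z)$ is bounded, which proves (a).

By homogeneity, $F_a$ is proper exactly when it vanishes only for $z=0$. If $L_ax+y=0$ and $g$ is the support of $x$, then $L_gx=0$. Nonzero minors thus give $x=y=0$. Conversely, if $L_az=0$ with $z\neq0$, and $p$ is the support of $z^+$, then $F_a(p,z)=0$. This proves (b).

The derivative of $x\mapsto x-\mu x^{-1}$ acts on $V_{\alpha\beta}$ as the scalar $1+\mu/(x_\alpha x_\beta)$, where the $x_\alpha$ are the eigenvalues of $x$. For even $V$ its determinant is positive at generic points. Hence the diffeomorphism above preserves orientation. Now (c) follows from Lemma 1 and the bounded difference between the two maps. □

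Write $d(a,\nu)$ for the common degree, with $d(0,0)=1$. By connectedness, it depends on $a$ only through $\operatorname{rk}a$.

**Proposition 3.** *Let $V$ be even, and suppose that all principal minors of $L$ are nonzero. Let $\varepsilon(\nu)$ be the common sign of $\det L_c$ for $\operatorname{rk}c=\nu$. Then*
$$\sum_\nu d(a,\nu)=\sum_\nu\varepsilon(\nu)\chi(a,\nu). \tag{2}$$

**Proof.** On the disjoint union of the manifolds $E(a,\nu)$, compare $F_a$ with
$$H(c,z)=L_aP_cz+P_{a-c}z.$$
Fix $z$ with distinct nonzero eigenvalues. As $p$ runs through the sums of members of its frame, $x(p,z)$ runs once through all partial sums of its spectral decomposition. So does $P_cz$. Thus a generic point has the same signed number of preimages under $F_a$ and under $H$.

The homotopy
$$L_cP_cz+t(L_a-L_c)P_cz+P_{a-c}z,\qquad 0\le t\le1,$$
vanishes only for $z=0$, as one sees by applying $P_c$. At $t=0$ it is the bundle automorphism $L_c\oplus I$ followed by $(c,z)\mapsto z$. By Lemma 1, its degree on $E(a,\nu)$ is $\varepsilon(\nu)\chi(a,\nu)$. □

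## 4. The positive PM-property and inertia

**Theorem 4.** *Let $V$ be an even Euclidean Jordan algebra of rank $r$, let $L:V\to V$ be linear, and let $\mu>0$. The following are equivalent.*

(i) *$L$ has the positive **PM**-property.*

(ii) *For every nonzero idempotent $a$ and every $\nu\le\operatorname{rk}a$, the map $\Psi_a:\Omega(a,\nu)\to V_a$ is proper and has degree $\chi(a,\nu)$.*

(iii) *All these maps are proper, and their degrees for $a=e$ add up to $2^r$.*

The substance is (i) ⇒ (ii), for which we need four lemmas. In them, $V$ is even and $L$ has the positive **PM**-property.

Let $a$ range over the idempotents with a fixed nonzero rank vector. Fix $\nu\le\operatorname{rk}a$ and an index $j$ with $r_j(a)>0$. Let $B$ be the manifold of pairs $(a,b)$, where $b\le a$ is primitive and lies in the $j$th summand. Let $B_a$ be its fiber over $a$. Over $B$ we have the bundle
$$T_{a,b}=V_a\cap V_{a-b}^{\perp}=Rb\oplus\{w\in V_a:b\circ w=\tfrac12w\}.$$
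Its rank $n$ is odd, and its second summand is the tangent bundle of $B_a$. Orient that summand, and orient $T$ by putting $b$ first. Let
$$\Sigma=\{(a,b,q):(a,b)\in B,\ q\in T_{a,b},\ \|q\|=1\},$$
and put $\beta=\mathrm e(T/q)\in H^{n-1}(\Sigma)$.

**Lemma 5.** *Let $0\ne q\in T_{a,b}$ and $0\ne x\in V_a$.*

(a) *If $P_g(Lx-q)=0$, where $g$ is the support of $x$, then $b\circ x\ne0$.*

(b) *If $(x,q-L_ax)\in\mathcal C$ and $b\circ x$ is a negative multiple of $q$, then $\|q\|\le\|L\|\,\|x\|$.*

**Proof.** If $b\circ x=0$, then $g\le a-b$ by (J1). Hence $P_gq=0$ and $L_gx=0$, which is impossible. This proves (a).

For (b), put $y=q-L_ax$. Since $\langle b\circ x,y\rangle=\langle b,x\circ y\rangle=0$, we have $\langle q,y\rangle=0$. Thus $\|q\|^2=\langle q,L_ax\rangle$. □

Let $\rho:S\to\Sigma$ be the space of solutions $(p,z)\in E(a,\nu)$ of $F_a(p,z)=q$. By Lemma 5, the subset of $S$ where $b\circ x(p,z)$ is a negative multiple of $q$ is closed. So we can define
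$$\delta=\delta\big(b\circ x(p,z),\,q\big)\in H^{n-1}(S).$$

We prove two statements together, by induction on the rank of $a$:

- **(A)** $d(a,\nu)=\chi(a,\nu)$ for every $\nu$.
- **(B)** $\rho_!\delta=0$ in $H^{n-1}(\Sigma)$, for every $\nu$ and $j$.

For $a=0$, (A) is our convention and (B) is vacuous. The next lemma connects the two statements. Put $n_+=\nu_j$ and $n_-=r_j(a)-\nu_j$.

**Lemma 6.** *Assume (A) for smaller ranks. For $\sigma=\pm1$, define $i_\sigma:B_a\to\Sigma$ by $i_\sigma(b)=(a,b,\sigma b)$. Then*
$$\int_{B_a}i_\sigma^*\rho_!\delta=\sigma\,n_{-\sigma}\big(d(a,\nu)-\chi(a,\nu)\big). \tag{3}$$

**Proof.** By (T2), the left side is the integral over $B_a\times E(a,\nu)$ of the product of $\delta$ with the Thom class pulled back by $F_a-\sigma b$. The class $\delta$ is supported where
$$b\circ x=\lambda b,\qquad\sigma\lambda<0. \tag{4}$$
If $n_{-\sigma}=0$, this set is empty and (3) holds. Assume $n_{-\sigma}>0$.

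Write $p_+=p$ and $p_-=a-p$. Let $E'$ be the manifold of triples $(b,p,z)$ with $b\le p_{-\sigma}$ and
$$z=\lambda b+z_1,\qquad\lambda\in R,\quad z_1\in V_{a-b}.$$
It is a manifold of the kind in Lemma 1, and we orient it by $z$. By the definition of $x(p,z)$, the set (4) is the part $\{\sigma\lambda<0\}$ of $E'$. This is a connected submanifold of codimension $n-1$. Hence $\delta$ is a multiple of its Thom class, and the multiple can be found at one generic point.

At such a point, the component of $b\circ x$ orthogonal to $b$ vanishes transversally as a function of $b$. Its derivative is a nonzero scalar on each of the even-dimensional Peirce spaces tangent to $B_a$, so it has positive determinant. The orientation of $T/(\sigma b)$ is $\sigma$ times that of $B_a$. Therefore the left side of (3) equals
$$\sigma\deg\big(F_a-\sigma b;\ E'\cap\{\sigma\lambda<0\}\big), \tag{5}$$
where the degree is taken at $0$.

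The projection $E'\to E(a,\nu)$ has degree $n_{-\sigma}$, and $\sigma b$ is bounded. So $F_a-\sigma b$ has degree $n_{-\sigma}d(a,\nu)$ on all of $E'$. It remains to subtract the contribution of $\{\sigma\lambda\ge0\}$.

Put $p_1=P_{a-b}p$ and $\nu'=\operatorname{rk}p_1$, and let $(x_1,y_1)$ be the pair associated with $(p_1,z_1)\in E(a-b,\nu')$. For $\sigma\lambda\ge0$, the map $F_a$ agrees with
$$\widetilde F=L_ax_1+y_1+\lambda b.$$
If $\widetilde F=\sigma b$, applying $P_{a-b}$ gives $z_1=0$, and then $\lambda=\sigma$. Thus there are no zeros with $\lambda=0$, and the contribution in question is the degree of $\widetilde F$ on all of $E'$.

Replacing $L_ax_1$ by $L_{a-b}x_1$ along a segment is a proper homotopy, since the component in $V_{a-b}$ does not change. The resulting map is $F_{a-b}$ on each fiber, followed by $(b,q_1,\lambda)\mapsto q_1+\lambda b$. By (A) and Lemma 1, its degree is
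$$r_j(a)\,\chi(a-b,\nu')=n_{-\sigma}\,\chi(a,\nu).$$
Substitution in (5) gives (3). □

We next express the diagonal of the solution space in terms of principal subproblems. Let
$$M=\{(a,b,q):(a,b)\in B,\ q\in V_a\},\qquad m=\dim M.$$
Let $\Delta$ be the $m$-cycle in $M\times V\times V$ obtained as the image of the fundamental class under
$$(a,b,p,z)\mapsto\big(a,b,F_a(p,z),\,x(p,z),\,x(p,z)\big),\qquad(p,z)\in E(a,\nu). \tag{6}$$

**Lemma 7.** *For each pair $t=(\gamma,\pi)$ of rank vectors with $\pi\le\gamma\le\operatorname{rk}a$, there are a space $Z_t$, proper over $M$, and a class $\xi_t\in H_m(Z_t)$ with the following properties. The points of $Z_t$ are tuples $(a,b,q,c,x'')$ with $c\le a$, $\operatorname{rk}c=\gamma$ and $x''\in V_a$.*

(a) *On $Z_t$ we have $(x'',q-L_ax'')\in\mathcal C$. If $c=a$, then $x''=L_a^{-1}q$.*

(b) *On $Z_t$, the equations $P_cq=P_{a-c}q=0$ imply $q=0$.*

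(c) *Let $\rho_t:S_t\to Z_t$ be the space of solutions $(p_0,z_0)\in E(c,\pi)$ of $F_c(p_0,z_0)=P_cq$. Put $x'=x(p_0,z_0)$, and let $\phi_t:S_t\to M\times V\times V$ record $(a,b,q,x',x'')$. Then*
$$\Delta=\sum_t(\phi_t)_*\,\rho_t^!\,\xi_t \tag{7}$$
*in $H_m(W)$, where $W$ is the union of the images of (6) and of the maps $\phi_t$.*

**Proof.** The coordinate $b$ plays no role in the construction.

*Steps.* Call a pair $(c,q_0)$ with $q_0\in V_c$ a *position*, and call $L_c^{-1}q_0$ its *state*. Let $c\le c'\le a$, and let $(u,w)\in\mathcal C$ have both entries in $V_{c'-c}$. The *step* with data $(u,w)$ leads from $(c,q_0)$ to $(c',q_1)$, where
$$\bar x=u+L_c^{-1}(q_0-P_cLu),\qquad q_1=L_{c'}\bar x+w. \tag{8}$$
Note that $P_cq_1=q_0$ and $(\bar x,w)\in\mathcal C$. If $q_1=0$, then $\bar x=w=0$ because the minors are nonzero, and hence $q_0=u=0$.

Suppose $u\in V_g$ and $w\in V_{c'-c-g}$, where $g\le c'-c$. Then (8) factors into an *$X$-step* from $c$ to $c+g$ with data $(u,0)$, followed by a *$Y$-step* from $c+g$ to $c'$ with data $(0,w)$. The state at the intermediate position is $\bar x$.

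*The cycles $\xi_t$.* For $k\ge0$, let $R_{t,k}$ consist of the following data:

- a point $(a,b)\in B$ and a position $(c,q_0)$, with $c\le a$ and $\operatorname{rk}c=\gamma$;
- a point $(\hat p,\hat z)\in E(a-c,\nu-\pi)$;
- an orthogonal decomposition $a-c=f_1+\dots+f_{k+1}$, with $f_1,\dots,f_k$ nonzero and $\hat p,\hat z\in\bigoplus_iV_{f_i}$.

The last idempotent $f_{k+1}$ may be zero. The set $R_{t,k}$ is empty if the ranks are incompatible or $k>r$. Split each $f_i$ into its parts under $\hat p$ and under $a-c-\hat p$. This shows that $R_{t,k}$ is a finite disjoint union of bundles over $B$ whose fibers are as in Lemma 1, with $z=q_0+\hat z$. It is therefore an oriented manifold of dimension $m$.

Starting from $(c,q_0)$, perform the steps with data
$$\big(P_{f_i}x(\hat p,\hat z),\ P_{f_i}y(\hat p,\hat z)\big),\qquad i=1,\dots,k+1.$$
Let $(a,q)$ be the final position, and let $x''$ be the element $\bar x$ of the last step. This defines a continuous map $\psi_{t,k}$ with values $(a,b,q,c,x'')$, and these values satisfy (a). The vector $q$ is positively homogeneous in $(q_0,\hat z)$ and vanishes only when both are zero. So the map is proper over $M$. Put
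$$\xi_t=\sum_{k\ge0}(-1)^k(\psi_{t,k})_*[R_{t,k}].$$

*Cancellation.* Fix a generic point of $R_{t,0}$, so that $\hat z$ has distinct nonzero eigenvalues. The points of $R_{t,k}$ above it are ordered partitions of the frame of $\hat z$. Each is counted positively, by Lemma 1.

Each member of the frame lies under the support of exactly one of $x(\hat p,\hat z)$ and $y(\hat p,\hat z)$. For a nonempty set $I$ of members of the first kind, write $X_I$ for the corresponding $X$-step. Define $Y_I$ likewise for members of the second kind. Treat these symbols as noncommuting letters, and set a word equal to zero if it uses a frame member twice. Then
$$X=1+\sum_IX_I\qquad\text{and}\qquad Y=1+\sum_IY_I$$
are invertible, and $XY-1$ is the sum of the words of all nonempty steps.

Mark by $\bullet$ the position whose state is $x''$. The value of $\psi_{t,k}$ depends only on the marked word, not on how its letters are grouped into steps. The signed sum of marked words is the part of
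$$\sum_{k\ge0}(-1)^k(XY-1)^kX\bullet Y=(XY)^{-1}X\bullet Y=Y^{-1}\bullet Y \tag{9}$$
that uses every frame member. Only $Y$-steps survive.

Accordingly, let $Z_t$ be the set of points in the images of the $\psi_{t,k}$ for which there is a chain $c=c_0\le c_1\le\dots\le c_r=a$ with
$$P_{c_{i+1}}\big(q-LL_{c_i}^{-1}P_{c_i}q\big)\in V_{c_{i+1}-c_i}\qquad(0\le i<r). \tag{10}$$
This set is closed, because the set of chains is compact. By (9) and (T1), $\xi_t$ is a class on $Z_t$.

Suppose that $P_{c_i}q=P_{a-c_i}q=0$. Then (10) gives $P_{c_{i+1}}q=P_{c_{i+1}-c_i}q=0$, and clearly $P_{a-c_{i+1}}q=0$. Induction on $i$ proves (b).

*The identity (7).* The pair $(c,q_0)=(c,P_cq)$ is a free coordinate of $R_{t,k}$. By (T2), applying $\rho_t^!$ replaces $q_0$ by $(p_0,z_0)\in E(c,\pi)$, with $q_0=F_c(p_0,z_0)$. This amounts to adding an initial step from $(0,0)$, whose element $\bar x$ is $x'$. The resulting manifolds are oriented by $z=z_0+\hat z$.

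Sum over $t$ and $k$, and fix a generic point $(p,z)=(p_0+\hat p,z_0+\hat z)$ of $E(a,\nu)$. Form $X$ and $Y$ from the whole frame of $z$, and mark the positions of both $x'$ and $x''$. The signed sum of marked words is now
$$(X\bullet Y)(Y^{-1}\bullet Y)=X\bullet\bullet\,Y.$$
Just one word on the right uses the whole frame. It gives $x'=x''=x(p,z)$ and $q=F_a(p,z)$, which is (6). All the images involved have dimension at most $m$, so (T1) gives (7) in $H_m(W)$. □

**Lemma 8.** *Assume (B) for smaller ranks. Then $\rho_!(\delta^2)=0$.*

**Proof.** Cap (7) with the Thom class of the compact oriented submanifold $\Sigma\subset M$. This restricts all spaces and cycles to their compact parts over $\Sigma$. We keep the notation $Z_t$, $S_t$, $W$, $\xi_t$ for these parts.

We shall multiply the restricted identity by the classes
$$\delta'=\delta(b\circ x',q),\qquad\delta''=\delta(b\circ x'',q).$$
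By Lemmas 5 and 7(a), $\delta''$ is defined on each $Z_t$. We claim that $\delta'$ is defined on each $S_t$, and that
$$\big((\rho_t)_!\delta'\big)\,\delta''=0\quad\text{on }Z_t. \tag{11}$$

*Case $c=a$.* Lemma 5 shows that $\delta'$ is defined. Here $x''=L_a^{-1}q$. The compression of $L_a^{-1}$ to $T_{a,b}$ has determinant
$$\det L_{a-b}/\det L_a>0,$$
by Jacobi's formula for complementary minors. Together with (J1), this shows that $q\mapsto b\circ L_a^{-1}q$ is an orientation-preserving automorphism of $T$. It identifies $T/q$ with $T/(b\circ x'')$ as oriented bundles. So $\delta''=0$ by (D2), and (11) holds.

*Case $c\ne a$.* Consider the following subsets of $Z_t$:
$$Z^0=\{P_{a-c}q=0\},\qquad Z^1=\{P_cq\ne0\}.$$
The first is compact, the second is open, and $Z^0\subset Z^1$ by Lemma 7(b). By (J2), every point with $q\in b\circ V_c$ lies in $Z^0$. In particular, $b\circ x'$ can be a negative multiple of $q$ only over $Z^0$.

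On $Z^1$ we have $\langle b,c\rangle>0$, since otherwise $V_c\subset V_{a-b}$ and $P_cq=0$. Let $b'$ be given by (J3), and put $T'=T_{c,b'}$. Since $\langle b,c-b'\rangle=0$, we have $V_{c-b'}\subset V_{a-b}$. Hence $P_c$ maps $T$ into $T'$. For $v\in V_c$, (J2) gives
$$P_c(b\circ v)=\langle b,c\rangle\,b'\circ v.$$
If this is zero, then $\langle b\circ v,v\rangle=0$, and so $b\circ v=0$ by (J1). Thus $P_c$ maps $b\circ V_c$ isomorphically onto $b'\circ V_c=T'$.

Consequently $T\cong T'\oplus T''$ over $Z^1$, where $T''=T\cap\ker P_c$. In this splitting,
$$b\circ x'=\big(\langle b,c\rangle\,b'\circ x',\,0\big),\qquad q=(q',q''),\qquad q'=P_cq\ne0.$$
The zero set of $q''$ is closed in $Z^1$ and lies in $Z^0$, so it is compact.

Lemma 5, applied in $V_c$, shows that $\delta(b'\circ x',q')$ is defined over $Z^1$. The set where $b\circ x'$ is a negative multiple of $q$ is the intersection of the corresponding closed set for $(b'\circ x',q')$ with $\{q''=0\}$. It is therefore compact, and $\delta'$ is defined on all of $S_t$. By (D3) and (1), $(\rho_t)_!\delta'$ is the extension by zero of
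$$\pm\big((\rho_t)_!\,\delta(b'\circ x',q')\big)\,u(q'').$$
By homogeneity, the first factor is the pullback of the class in (B), for the smaller rank vector $\gamma$, under the map recording $(c,b',q'/\|q'\|)$. It is zero by hypothesis. This proves (11). If $Z^1$ is empty, as happens for $c=0$, then $\delta'$ has empty support.

Since $W$ is a finite union of compact images on which $\delta'$ and $\delta''$ are defined, both classes are defined on $W$. Cap the restricted identity (7) with $\delta'\delta''$ and project to $\Sigma$. By (1) and (11), every term on the right vanishes. On the left $x'=x''$, so we obtain $\pm\rho_!(\delta^2)\cap[\Sigma]$. Poincaré duality on $\Sigma$ finishes the proof. □

**Proof of Theorem 4.** (i) ⇒ (ii). Properness follows from Proposition 2. Assume (A) and (B) for smaller ranks, and fix $\nu$ and $j$.

The fibers of $\Sigma\to B$ are spheres of even dimension $n-1$, and $\beta$ integrates to $2$ over each of them. By the Leray–Hirsch theorem,
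$$H^*(\Sigma)=H^*(B)\oplus\beta H^*(B).$$
This also holds for $n=1$. The antipodal map sends $\beta$ to $-\beta$, so $\beta^2\in H^*(B)$. Since $B$ is connected, we can write
$$\rho_!\delta=\eta+\kappa\beta,\qquad\eta\in H^{n-1}(B),\quad\kappa\in\mathbb Q.$$
Lemma 8 and (D1) give
$$0=\beta\,\rho_!\delta=\eta\beta+\kappa\beta^2,$$
and hence $\eta=0$.

By Lemma 1, $\int_{B_a}i_\sigma^*\beta=\sigma\chi(B_a)=\sigma r_j(a)$. Applying Lemma 6 with both signs, we get
$$\kappa\,r_j(a)=n_+\big(d(a,\nu)-\chi(a,\nu)\big)=n_-\big(d(a,\nu)-\chi(a,\nu)\big). \tag{12}$$
Thus $d(a,\nu)=\chi(a,\nu)$ whenever $2\nu_j\ne r_j(a)$ for some $j$. At most one vector $\nu$ remains, namely $\frac12\operatorname{rk}a$. For it, the same equality follows from (2), because all the signs there are positive. This proves (A). Now (12) gives $\kappa=0$ for every $\nu$ and $j$, which proves (B) and completes the induction.

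(ii) ⇒ (iii). The numbers $\chi(e,\nu)$ add up to $2^r$.

(iii) ⇒ (i). The minors are nonzero by Proposition 2. In (2) with $a=e$, the right side equals $2^r$ only if every $\varepsilon(\nu)$ is $1$. □

## 5. Some special cases

**Corollary 9.** *Let $V$ be even, let $L$ have the positive **PM**-property, and let $0\le\nu\le\operatorname{rk}e$.*

(a) *For all $q\in V$ and $\mu>0$, the equation $Lx+q=\mu x^{-1}$ has a solution in $\Omega(e,\nu)$.*

(b) *For fixed $\mu>0$ and almost all $q$, it has at least $\chi(e,\nu)$ solutions there, and hence at least $2^r$ solutions altogether.*

(c) *For every $q$, there are an idempotent $p$ with $\operatorname{rk}p=\nu$ and an element $x$ such that*
$$x\in K_p-K_{e-p},\qquad Lx+q\in K_p-K_{e-p},\qquad x\circ(Lx+q)=0,$$
*where $K_c$ is the cone of squares of $V_c$.*

**Proof.** A proper map of nonzero degree is onto, and each regular value has at least as many preimages as the degree. With Sard's theorem, this gives (a) and (b). For (c), solve $F_e(p,z)=-q$ and take $x=x(p,z)$. Then $Lx+q=(P_pz)^--(P_{e-p}z)^+$. □

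The bounds in (b) are attained for $L=I$ whenever $q$ has distinct eigenvalues. The cones $K_p-K_{e-p}$ in (c) are the analogs of the closed orthants. The case $p=e$ is the ordinary complementarity problem.

For $V=R^n$, every $\chi(a,\nu)$ equals $1$. A **P**-matrix plus a positive diagonal matrix has positive determinant, so every solution has index $1$. Theorem 4 then reduces to the equivalence of (1) and (3) in the Introduction.

Recall from [6] that $L$ has the **P**-property if $x=0$ whenever $x$ and $Lx$ operator commute and $x\circ Lx\le0$. Under this hypothesis the degree formula is much easier, and needs no restriction on $V$.

**Proposition 10.** *Let $V$ be any Euclidean Jordan algebra, and let $L$ have the **P**-property. Then $\Psi_e$ is proper on each inertia class $\Omega$ and has degree $\chi(\Omega)$.*

**Proof.** Let $0\le t<1$, and suppose that $(1-t)Lx+tx+y=0$ with $(x,y)\in\mathcal C$. Then $x$ and $Lx$ operator commute, and $x\circ Lx=-tx^2/(1-t)\le0$. So $x=y=0$. The same conclusion is immediate for $t=1$. By the proof of Proposition 2, $\Psi_e$ is properly homotopic to $x\mapsto x-\mu x^{-1}$.

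For generic $q$, the function
$$\tfrac12\|x\|^2-\mu\log|\det x|+\langle q,x\rangle$$
is a proper Morse function on $\Omega$, bounded below and with finitely many critical points. Its gradient is $x-\mu x^{-1}+q$, and the signed number of its critical points is $\chi(\Omega)$. □

**Example.** Theorem 4 is not a consequence of Proposition 10. In the complex Hermitian matrices of order $2k$, consider the real plane
$$U=\left\{\begin{bmatrix}0&\zeta I_k\\ \bar\zeta I_k&0\end{bmatrix}:\zeta\in\mathbb C\right\},$$
and let $\Pi$ be the orthogonal projection onto it. Nonzero members of $U$ are invertible. By compactness, there is $\theta<1$ such that $\|\Pi x\|^2\le\theta\|x\|^2$ for every singular $x$.

Take $t>1$ with $t\theta<1$, and put $L=I-t\Pi$. Then $L_c$ is positive definite for $c\ne e$, and $\det L=(1-t)^2>0$. So $L$ has the positive **PM**-property. It has the negative eigenvalue $1-t$, and so it fails the **P**-property.

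## Concluding remarks

On even algebras, the positive principal minor property of [6] has an exact meaning in terms of solutions: each principal subproblem is proper and has the same signed number of solutions of each inertia as it has for the identity transformation.

Evenness enters the proof in two ways. It makes all the sheets in Lemma 1 count positively, and it makes the fibers of $\Sigma$ even-dimensional spheres, so that $\beta$ is nonzero on them. For real symmetric matrices the second property fails at every even rank. We do not know whether positive principal minors imply the degree formula on $\mathcal S^n$ for all $n$.
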